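# The Minimax Number of Cell Evaluations for Training Likelihood-Array Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-array regression classifies a text from language-model evaluations of $T$ target tokens at $G$ context scales. Sun and Cai (2026) derived the minimax prediction rate of its within-path quadratic model from complete arrays, and suggested reducing the cost by adaptive selection or subsampling. We determine how large this reduction can be in their population model, with cost measured in aligned training cells. Let $\nu>1$ be the spectral decay exponent, and let $TG$ be at most a small power of the sample size. Under the original text-level covariance assumption, retaining the minimax rate requires order $TG$ cells per text, even with adaptive selection. If the decay also holds for individual token paths, the necessary and sufficient average number is of order $T^{1-1/\nu}G$. If it holds for pairs of cells within a path, with regularity exponent $\beta\ge0$, $\beta\neq\nu-1$, across context scales, the order is $T^{1-1/\nu}G^{\{1-(1+\beta)/\nu\}_+}$. The bounds match up to constants. They are attained by a nonadaptive design that requires no knowledge of the covariance eigenvectors.

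## 1 Introduction

We consider the cost of training a likelihood-array detector. Likelihood-array regression (LAR) was introduced by Sun and Cai (2026), hereafter SC, for membership inference and AI-generated text detection. It scores each target token under several amounts of preceding context. After alignment, a text becomes an array with $T$ token paths and $G$ cells per path. SC prove that the minimax squared prediction error from $n$ complete arrays has order
$$
r_n=\{\log(en)/n\}^{\nu/(\nu+1)},
$$
where $\nu>1$ describes the covariance spectrum of the features.

This guarantee uses all $nTG$ training cells, each of which must be obtained from the scoring model. SC list adaptive selection and subsampling of context windows as directions for further work. Their suggestion raises a statistical question: how many cells must be evaluated before the rate $r_n$ is attainable?

Three difficulties arise. First, the label depends on the complete array, so omitted cells introduce covariate error into a nonlinear model. Second, a lower bound must allow a procedure to inspect the labels and concentrate on the texts that appear most informative. Third, subsampling error is harmful in some feature directions and negligible in others. These directions depend on several unknown covariance operators, which need not commute.

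In this paper, we show that the answer is determined by the level of the array at which spectral decay holds. Table 1 summarizes the result.

**Table 1.** Order of the average number of cells per training text that is necessary and sufficient for the rate $r_n$, when $TG\le n^{c_*}$ for a small constant $c_*>0$.

| Spectral decay is assumed for | Cells per text, $m^*$ |
|---|---|
| Text features (the class of SC) | $TG$ |
| Token paths as well | $T^{1-1/\nu}\,G$ |
| Cell pairs as well, with context regularity $\beta\ne\nu-1$ | $T^{1-1/\nu}\,G^{\{1-(1+\beta)/\nu\}_+}$ |

Under the original assumptions, no procedure saves more than a constant factor. The path-level condition, which SC use only as a sufficient condition for their text-level assumption, permits a polynomial saving in tokens but none in context scales. Cell-level decay permits both. For example, when $\nu=2$ and $\beta=0$, order $\sqrt{TG}$ of the $TG$ cells are needed. When $\beta>\nu-1$, the order of the cost does not depend on $G$.

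Table 1 follows from finite-sample bounds on the numbers of labels and cells needed jointly for prediction error $\varepsilon$. In the cell-level class, these bounds match for every $T$, $G$, and $\varepsilon\le1$.

Section 2 discusses earlier work. Section 3 defines the observation model and the estimator. Section 4 states the lower and upper bounds, and Section 5 describes their scope. All proofs are in the Supplement.

## 2 Related Work

### 2.1 Regression with incompletely observed covariates

The closest work is SC. We use their model and their calculation of the product spectrum, and our lower bound extends their Rademacher construction. Their approximation results reduce the number of regression coordinates, but compute these coordinates from complete arrays.

Distribution regression observes each covariate through a bag of independent draws. Szabó et al. (2016), Bachoc et al. (2025), and Wang et al. (2026) bound the resulting error and thereby give sufficient bag sizes. In that setting, the covariate is a latent distribution. A likelihood array is finite, can be read exactly, and has two axes with different roles. The exponents in Table 1 arise from this structure.

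In attribute-efficient learning, a procedure selects a few coordinates of each example (Cesa-Bianchi et al., 2011a; Hazan and Koren, 2012). Kukliansky and Shamir (2015) improve the selection by using second moments, and Bullins et al. (2016) prove limits on attainable precision. The sample-complexity guarantees for ridge regression in this literature scale as $\varepsilon^{-2}$ and do not give the faster rate $r_n$. Ray Choudhury et al. (2026) study logistic regression with covariates missing completely at random. To our knowledge, none of these works determines the evaluation cost of the minimax rate for finite arrays.

### 2.2 Multilevel estimation

Combining many cheap approximations with a few accurate ones is the principle of multilevel Monte Carlo (Giles, 2008). We use the unbiased estimator of a smooth function of a mean due to Blanchet and Glynn (2015). Related gradient estimators already give cost $O(\varepsilon^{-2})$ without spectral assumptions (Cesa-Bianchi et al., 2011b; Hu et al., 2021), and we claim no novelty for that order.

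We also use restarted stochastic gradient descent (Hazan and Kale, 2014) and the exchangeability argument of Mourtada and Rosasco (2022). The additional ingredient is a telescoping decomposition of an estimated inverse covariance operator. It assigns each feature direction to the resolution that it requires.

## 3 Regression from Partially Evaluated Arrays

### 3.1 Arrays and evaluation budgets

Each text has $T$ target tokens and $G$ context scales. Cell $(t,g)$ carries a feature $\psi_{tg}$ in an infinite-dimensional separable Hilbert space $\mathcal H$. Token $t$ has a known position vector $\varphi_t\in\mathbb R^{d_v}$. As in SC, the position basis contains the constant function, so $\boldsymbol a_0^{\mathsf T}\varphi_t=1$ for a fixed $\boldsymbol a_0$ and all $t$.

Write $y\otimes_s y'=(y\otimes y'+y'\otimes y)/2$ and $W_t=G^{-1}\sum_g\psi_{tg}$. The cell-pair, path, and text features are
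$$
\begin{aligned}
F(t,g,g')&=\bigl(\varphi_t\otimes\psi_{tg},\ \varphi_t\otimes(\psi_{tg}\otimes_s\psi_{tg'})\bigr),\\
F_t&=G^{-2}\sum_{g,g'}F(t,g,g')=\bigl(\varphi_t\otimes W_t,\ \varphi_t\otimes(W_t\otimes_sW_t)\bigr),\\
\overline\Phi&=T^{-1}\sum_tF_t .
\end{aligned}
$$
Thus $\Phi=\overline\Phi-\mathbb E\overline\Phi=(\Phi^{(1)},\Phi^{(2)})$ is the centered feature of SC. We append an intercept and write $x=(1,\overline\Phi)$.

The training sample consists of $n$ independent and identically distributed labeled texts. A *procedure with budget $N$* receives all labels and evaluates at most $N$ cells in total. Each choice may depend on the labels, earlier evaluations, and external randomness. The procedure is *nonadaptive* if its choices depend only on external randomness. Its output is a score $\widehat\eta$ for the complete feature of a new text.

### 3.2 Sketches at several resolutions

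Fix a target error $0<\varepsilon\le1$, and put
$$
\gamma=1+\beta,\qquad D(\lambda)=\lambda^{-1/\nu}\log(e/\lambda).
$$
Let $T_*$ and $G_*$ be the largest powers of two not exceeding $T$ and $G$. For a power of two $k\le G$, let $\mathcal I_k$ be the partition of $\{1,\ldots,G\}$ into $k$ intervals obtained by repeatedly halving as evenly as possible. These partitions are nested, and $w_I=|I|/G\le2/k$ for $I\in\mathcal I_k$.

For integers $0\le b\le\log_2(T_*G_*)$, define
$$
m_b=2^b,\qquad \tau_b=\min(m_b,T_*),\qquad k_b=m_b/\tau_b,\qquad v_b=(\tau_bk_b^\gamma)^{-1}.
$$
Let $L$ be the largest such $b$ with $v_b\ge\varepsilon$, and set
$$
J_b=D(\varepsilon/v_b),\qquad Z=\max_{0\le b\le L}m_bJ_b. \tag{1}
$$

A *probe* is $(1,F(t,g,g'))$ at independent uniform indices. It costs at most two cells. The level-$b$ *sketch* $\widetilde x_b$ is constructed as follows.

- If $k_b=1$, average $m_b$ independent probes.
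- If $k_b>1$, draw two independent uniform scales $g_{tI},g'_{tI}\in I$ for every token $t$ and every $I\in\mathcal I_{k_b}$. Set
$$
\widetilde x_b=\frac1T\sum_t\sum_{I,I'}w_Iw_{I'}\bigl(1,F(t,g_{tI},g'_{tI'})\bigr).
$$
- At the last possible level, $m_b=T_*G_*$, use $x$ itself instead.

Given the text, every sketch has mean $x$. It costs at most $4m_b$ cells.

### 3.3 Multilevel estimation

The estimator runs in stages with target errors $2^j\varepsilon$, beginning in $(1/2,1]$ and halving until $\varepsilon$ is reached. Each stage uses new texts. We describe the stage with target $\varepsilon$.

Let $n_0=\lceil1/\varepsilon\rceil$. For each of $n_0$ texts, draw two independent sketches at every level $b\le L$. Let $\widehat\Omega_b$ be the empirical second-moment operator of $(\widetilde x_b-\widetilde x_b')/\sqrt2$. From another $n_0$ texts, compute the empirical second-moment operator $\widehat\Sigma$ of $\widetilde x_L$. Identifying scalars with multiples of the identity, define
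$$
H_b=\widehat\Sigma+\varepsilon+\sum_{a=b}^L\widehat\Omega_a,\qquad
\Lambda_0=H_0^{-1},\qquad \Lambda_b=H_b^{-1}-H_{b-1}^{-1}\quad(b\ge1). \tag{2}
$$
With $H=H_L$, the operators $\Lambda_b$ are positive and sum to $H^{-1}$.

Choose level probabilities
$$
p_b\propto\min\left\{(J_b/J_0)^{1/2},\ J_0^{-1}(ZJ_b/m_b)^{1/2}\right\}. \tag{3}
$$
At each step, take a new labeled text, draw $b$ from (3), and compute $\widetilde x_b$. From independent probes of the same text, compute the unbiased estimate $\widehat\sigma$ of $\sigma(\langle\theta,x\rangle)$ given in Lemma S4, where $\sigma$ is the logistic function. The update is
$$
\theta\leftarrow\operatorname{Proj}_H\left\{\theta-\varrho\,p_b^{-1}(\widehat\sigma-Y)\Lambda_b\widetilde x_b\right\}. \tag{4}
$$
The projection is onto a fixed ball $\{\|\theta\|\le M'\}$ in the norm $\|\theta\|_H^2=\langle\theta,H\theta\rangle$.

The stage takes $n_1\asymp J_0/\varepsilon$ steps of size $\varrho\asymp\varepsilon/J_0$. Its averaged iterate initializes the next stage, and the first stage starts at zero. The last average $\widehat\theta$ gives the score $\widehat\eta=\langle\widehat\theta,x\rangle$.

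## 4 Theoretical Analysis

### 4.1 Population formulation and assumptions

Following SC, we specify model classes through the joint law of the features and the label.

**Assumption 1 (Text-level model).** The bounds $\|\psi_{tg}\|\le K_\psi$ and $\|\varphi_t\|\le K_v$ hold, and
$$
\mathbb P(Y=1\mid\Phi)=\sigma(\eta_0),\qquad \eta_0=\alpha_0+\langle\vartheta_0,\Phi\rangle,\qquad |\alpha_0|,\|\vartheta_0\|\le M.
$$
For some positive operator $\mathcal S$ on $\mathcal H$ with eigenvalues $\kappa_j\le C_\kappa j^{-\nu}$,
$$
\operatorname{Cov}(\Phi^{(1)})\preceq C_\Gamma I_{d_v}\otimes\mathcal S,\qquad
\operatorname{Cov}(\Phi^{(2)})\preceq C_\Gamma I_{d_v}\otimes(\mathcal S\otimes_s\mathcal S).
$$

These are the assumptions of the minimax theorems in SC. The covariance envelopes have ordered eigenvalues of order at most
$$
\rho_\ell=\{\ell/\log(e\ell)\}^{-\nu}.
$$
Fix $C_0>0$. We call a positive operator *regular* if its $\ell$th largest eigenvalue is at most $C_0\rho_\ell$ for every $\ell$. In the next two assumptions, $t,g,g'$ are independent uniform indices, independent of the text.

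**Assumption 2 (Path-level decay).** The operator $\mathbb E(F_t\otimes F_t)$ is regular.

For sufficiently large $C_0$, this follows from the path-level condition in Lemma S1 of SC.

**Assumption 3 (Cell-level decay and context regularity).** With $F=F(t,g,g')$, the operator $\mathbb E(F\otimes F)$ is regular. For each power of two $k\le G$, so is $k^\beta V_k$, where
$$
V_k=\mathbb E\operatorname{Cov}(F\mid\text{text},t,I,I')
$$
and $I,I'\in\mathcal I_k$ are the intervals containing $g,g'$.

The operator $V_k$ measures variation among neighboring context scales. When $\beta=0$, the second requirement follows from the first. The values $\beta=1$ and $\beta=2$ correspond to the scaling of Brownian and Lipschitz paths.

Let $\mathcal P_{\rm text}$ be the class satisfying Assumption 1. Let $\mathcal P_{\rm path}$ and $\mathcal P_\beta$ be its subclasses satisfying Assumptions 2 and 3, respectively. Jensen's inequality gives $\mathcal P_\beta\subseteq\mathcal P_{\rm path}\subseteq\mathcal P_{\rm text}$. Define
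$$
\mathcal R(n,N;\mathcal P)=\inf_{\widehat\eta}\sup_{P\in\mathcal P}\mathbb E_P\|\widehat\eta-\eta_0\|_{L_2(P)}^2,
$$
where the infimum is over procedures with budget $N$.

Throughout, $\nu>1$ and $\beta\ge0$ are fixed, with $\gamma=1+\beta\ne\nu$. Constants may depend on these exponents, $d_v$, $\|\boldsymbol a_0\|$, and the positive constants in the assumptions, all of which are treated as known. They do not depend on $n$, $N$, $T$, $G$, or $\varepsilon$.

### 4.2 Minimax evaluation cost

For each class, we define a cost function and a range of target errors. For the two larger classes, they are
$$
Q_{\rm text}(\varepsilon)=\frac{TG\,D(\varepsilon)}{\varepsilon},\qquad 0<\varepsilon\le(TG)^{-2\nu/(\nu-1)}, \tag{5}
$$
$$
Q_{\rm path}(\varepsilon)=\frac{TG\,D(T\varepsilon)}{\varepsilon},\qquad 0<\varepsilon\le T^{-1}G^{-2\nu/(\nu-1)}. \tag{6}
$$
For $\mathcal P_\beta$, the range is $0<\varepsilon\le1$. With $k_\varepsilon=\min\{G,(T\varepsilon)^{-1/\gamma}\}$, put
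$$
Q_\beta(\varepsilon)=
\begin{cases}
\varepsilon^{-2},&T\varepsilon\ge1,\\
T\,D(T\varepsilon)/\varepsilon,&T\varepsilon<1,\ \gamma>\nu,\\
Tk_\varepsilon\,D(Tk_\varepsilon^\gamma\varepsilon)/\varepsilon,&T\varepsilon<1,\ \gamma<\nu.
\end{cases} \tag{7}
$$

**Theorem 1 (Lower bound for adaptive evaluation).** *There is a constant $c>0$ with the following property. Let $\mathcal P$ be one of the three classes, let $Q$ be its cost function, and let $\varepsilon$ lie in its range. If $n\le D(\varepsilon)/\varepsilon$ or $N\le Q(\varepsilon)$, then*
$$
\mathcal R(n,N;\mathcal P)\ge c\varepsilon .
$$

The proof divides the array into $s$ groups that contribute comparably to the log odds. It bounds the information in any one evaluation uniformly over the preceding history. This bound is of order $1/s$ times the information in a complete text. All alternatives share the same array distribution, so knowledge of that distribution would not reduce the cost.

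**Theorem 2 (Upper bound for a nonadaptive design).** *There is a constant $C<\infty$ with the following property. Let $\mathcal P$, $Q$, and $\varepsilon$ be as in Theorem 1. If $n\ge CD(\varepsilon)/\varepsilon$ and $N\ge CQ(\varepsilon)$, then a nonadaptive procedure with budget $N$ satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E_P\|\widehat\eta-\eta_0\|_{L_2(P)}^2\le\varepsilon .
$$

For $\mathcal P_\beta$, the procedure is that of Section 3. The operator $\Lambda_b$ isolates a part of the gradient whose effective dimension is at most of order $J_b$. Since $J_b$ decreases geometrically, expensive sketches are needed for only a small fraction of the texts. The optimal orders of labels and cells are attained simultaneously.

### 4.3 Implications for the complete-array rate

**Corollary 1 (Cells per text).** *There is a constant $c_*>0$ with the following property. Let $T$, $G$, and $N$ vary with $n$, subject to $TG\le n^{c_*}$. For each of the three classes, with $m^*$ as in Table 1,*
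$$
\mathcal R(n,N;\mathcal P)=O(r_n)\quad\text{if and only if}\quad\liminf_{n\to\infty}\frac{N}{nm^*}>0 .
$$

## 5 Discussion

The three classes have the same complete-array minimax rate but polynomially different evaluation costs. A guarantee of more than constant-factor savings therefore needs more than the text-level covariance assumption. In each class, adaptive selection improves the worst-case cost by at most a constant factor.

The results concern training in an idealized population model. A new text is still scored from its complete array. Every aligned cell has unit cost, whereas a transformer shares computation among cells and spends more on longer contexts. As in SC, the least favorable laws are abstract feature distributions and are not derived from a particular language model. We have not tested Assumptions 2 and 3 on observed arrays. The critical exponent $\beta=\nu-1$, and target errors outside the ranges in (5) and (6), are not treated.

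## References

Bachoc, F., Béthune, L., González-Sanz, A., and Loubes, J.-M. (2025). Improved learning theory for kernel distribution regression with two-stage sampling. *Annals of Statistics*.

Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

Bullins, B., Hazan, E., and Koren, T. (2016). The limits of learning with missing data. *NeurIPS*.

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. (2011a). Efficient learning with partially observed attributes. *Journal of Machine Learning Research*.

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. (2011b). Online learning of noisy data. *IEEE Transactions on Information Theory*.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.

Hazan, E. and Kale, S. (2014). Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *Journal of Machine Learning Research*.

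Hazan, E. and Koren, T. (2012). Linear regression with limited observation. *ICML*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*.

Hu, Y., Chen, X., and He, N. (2021). On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*.

Kukliansky, D. and Shamir, O. (2015). Attribute efficient linear regression with distribution-dependent sampling. *ICML*.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J., and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Sun, J. and Cai, Z. (2026). Token-level likelihood-array regression for membership inference and AI-generated text detection. arXiv:2608.22179.

Szabó, Z., Sriperumbudur, B. K., Póczos, B., and Gretton, A. (2016). Learning theory for distribution regression. *Journal of Machine Learning Research*.

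Wang, Y., Liu, X., and Ding, Y. (2026). Scalable and adaptive distribution regression via random features. arXiv:2610.24892.

---

# Supplementary Material

## S1 Proofs

### S1.1 Notation and preliminary bounds

For a positive trace-class operator $A$, write $\mathcal N_A(\lambda)=\operatorname{tr}\{A(A+\lambda)^{-1}\}$. This quantity is increasing, concave, and subadditive in $A$.

We use the following facts from SC (Lemmas S2 and S3). The decreasing rearrangement of $\{(jl)^{-\nu}:j<l\}$ has order $\rho_\ell$. For $0<\lambda\le1$,
$$
\sum_\ell\frac{\rho_\ell}{\rho_\ell+\lambda}\le CD(\lambda),\qquad \mathcal N_{\operatorname{Cov}(\Phi)}(\lambda)\le CD(\lambda),
$$
where the second bound holds under Assumption 1. In particular, a regular operator $A$ satisfies $\|A\|\le C_0$ and $\mathcal N_A(\lambda)\le CD(\lambda)$. The operator $\Sigma=\mathbb E(x\otimes x)$ differs from $\operatorname{Cov}(x)$ by a positive rank-one operator, so $\mathcal N_\Sigma(\lambda)\le CD(\lambda)$ as well.

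There is a constant $R$ such that $\|(1,F)\|\le R$. The same bound holds for $x$ and for all sketches, which are convex combinations of such vectors. Moreover, $\eta_0=\langle\theta_*,x\rangle$, where
$$
\theta_*=(\alpha_0-\langle\vartheta_0,\mathbb E\overline\Phi\rangle,\vartheta_0),\qquad \|\theta_*\|\le M':=M(2+R).
$$
The prediction loss of a coefficient $\theta$ is $\|\theta-\theta_*\|_\Sigma^2$.

**Lemma S1 (Level allocation).** *The quantity $Z$ in (1) is nonincreasing in $\varepsilon$, and $Z/\varepsilon\asymp Q_\beta(\varepsilon)$. The probabilities in (3) satisfy*
$$
\sum_bJ_b/p_b\le CJ_0,\qquad \sum_bp_bm_b\le CZ/J_0 .
$$

*Proof.* Decreasing $\varepsilon$ increases each $J_b$ and cannot decrease $L$. This proves monotonicity. Next,
$$
m_bJ_b=\varepsilon^{-1/\nu}\,\tau_b^{1-1/\nu}k_b^{1-\gamma/\nu}\log(ev_b/\varepsilon).
$$
Let $b^\circ=L$ if $\gamma<\nu$, and let $b^\circ=\min(L,\log_2T_*)$ if $\gamma>\nu$. The power factor decreases geometrically as $b$ moves away from $b^\circ$. The logarithm is at least one and changes by at most $\gamma\log2$ between adjacent levels. Hence
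$$
m_bJ_b\le C2^{-c|b-b^\circ|}m_{b^\circ}J_{b^\circ}.
$$
It follows that $Z\asymp m_{b^\circ}J_{b^\circ}$ and $\sum_b(m_bJ_b)^{1/2}\le CZ^{1/2}$.

If $T\varepsilon\ge1$, then $m_{b^\circ}\asymp1/\varepsilon$ and $J_{b^\circ}\asymp1$. Otherwise $\tau_{b^\circ}=T_*$, with $k_{b^\circ}=1$ when $\gamma>\nu$ and $k_{b^\circ}\asymp k_\varepsilon$ when $\gamma<\nu$. These are the three cases in (7).

Since $v_b\le2^{-b}$, we have $J_b\le2^{-b/\nu}J_0$. The unnormalized weight in (3) equals one at $b=0$, so the weights sum to a number in $[1,C]$. Therefore
$$
\frac{J_b}{p_b}\le C(J_0J_b)^{1/2}+CJ_0\left(\frac{m_bJ_b}Z\right)^{1/2},\qquad
p_bm_b\le\frac{(Zm_bJ_b)^{1/2}}{J_0}.
$$
Summation proves both inequalities. ∎

### S1.2 Proof of Theorem 1

**Lemma S2 (Information in one evaluation).** *Suppose that each text is determined by independent uniform sign vectors $\xi,z_1,\ldots,z_s$. Under model $\omega$, its log odds are $\eta_\omega=\sum_{u=1}^sX_{\omega u}(\xi,z_u)$, where $X_{\omega u}$ is odd in $z_u$. Suppose that two models satisfy*
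$$
|X_{\omega u}|,|X_{\omega'u}|\le1/s,\qquad |X_{\omega u}-X_{\omega'u}|\le\Delta
$$
*everywhere. A procedure observes $(Y,\xi)$ for every text and then adaptively reveals at most $N'$ of the vectors $z_u$ in total. The Kullback–Leibler divergence between its two transcript laws is at most $CN'\Delta^2$, where $C$ is universal.*

*Proof.* Condition on the external randomness. For a text with label $y$ and revealed index set $U$, put
$$
f(a)=\sigma\{(2y-1)a\},\qquad \pi_\omega(U)=\mathbb E\{f(\eta_\omega)\mid\xi,z_U\},
$$
where the unrevealed vectors are integrated under the uniform law. Since $|\eta_\omega|\le1$, we have $\sigma(-1)\le\pi_\omega(U)\le1$. Oddness gives $\pi_\omega(\varnothing)=1/2$, so the initial observations have the same law under both models.

The probability of any feasible history is the product of the factors $\pi_\omega(U)$ over texts, multiplied by the uniform probabilities of the observed signs. Given the history, the next revealed vector $z_u$ therefore has density
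$$
q_\omega=\frac{\pi_\omega(U\cup\{u\})}{\pi_\omega(U)}=1+\frac{d_\omega}{\pi_\omega(U)}
$$
with respect to the uniform law, where $d_\omega=\pi_\omega(U\cup\{u\})-\pi_\omega(U)$.

Let $X=X_{\omega u}$, let $\widetilde X$ be the same term computed from an independent copy of $z_u$, and let $O$ be the sum of the other terms. Then $d_\omega$ is an average, under a law that does not depend on $\omega$, of
$$
f(O+X)-f(O+\widetilde X)=(X-\widetilde X)\int_0^1f'\{O+aX+(1-a)\widetilde X\}\,da .
$$
Changing $\omega$ to $\omega'$ changes the first factor by at most $2\Delta$ and the argument of $f'$ by at most $s\Delta$. Since $|f'|,|f''|\le1$,
$$
|d_\omega|\le2/s,\qquad |d_\omega-d_{\omega'}|\le2\Delta+(2/s)s\Delta=4\Delta,\qquad |\pi_\omega(U)-\pi_{\omega'}(U)|\le s\Delta .
$$
Consequently $|q_\omega-q_{\omega'}|\le C\Delta$. Also $q_{\omega'}\ge\sigma(-1)$. The conditional divergence is bounded by the chi-squared divergence, and hence by $C\Delta^2$, for every history. The chain rule completes the proof. ∎

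*Proof of Theorem 1.*

*Step 1: construct the arrays.* Choose parameters from the following table, and put $s=\tau k$ and $v=\mu_1\mu_2/s$.

| Class | $(\tau,k)$ | $\mu_1$ | $\mu_2$ | $v$ |
|---|---|---|---|---|
| $\mathcal P_\beta$ | $(\tau_b,k_b)$ for some $b\le L$ | $1$ | $k_b^{-\beta}$ | $v_b$ |
| $\mathcal P_{\rm path}$ | $(T_*,G_*)$ | $1$ | $G_*$ | $1/T_*$ |
| $\mathcal P_{\rm text}$ | $(T_*,G_*)$ | $T_*^{1/2}$ | $T_*^{1/2}G_*$ | $1$ |

In every row, $\varepsilon\le v$, $\mu_2/k\le\mu_1$, and $1\le\mu_1^2\le\tau$. Let $m=16(v/\varepsilon)^{1/\nu}$, and define the sets of integer indices
$$
\mathcal J_1=\{j:m^{1/4}\le j\le m^{1/2}\},\qquad \mathcal J_2=\{l:m^{1/2}<l\le2m\},
$$
$$
\mathcal J=\{(j,l):j\in\mathcal J_1,\ m/j<l\le2m/j\}\subseteq\mathcal J_1\times\mathcal J_2 .
$$
Each $j$ has between $m/(2j)$ and $2m/j$ partners. Since $m\ge16$,
$$
J:=|\mathcal J|\asymp m\log m\asymp D(\varepsilon/v). \tag{S1}
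$$

Partition the tokens into $\tau$ nonempty sets of size at most $2T/\tau$. A group $u=(a,I)$ is the product of a token set $a$ and an interval $I\in\mathcal I_k$. Its fraction $w_u$ of the array satisfies $w_u\le4/s$, and $\sum_uw_u^2\ge1/s$.

Let $(e_j)$ be an orthonormal basis of $\mathcal H$, and let all $\xi_{aj}$ and $z_{ul}$ be independent uniform signs. For a small constant $h\in(0,1]$, give every cell of group $u=(a,I)$ the feature $A_a+B_u$, where
$$
A_a=h\sqrt{\mu_1}\sum_{j\in\mathcal J_1}j^{-\nu/2}\xi_{aj}e_j,\qquad
B_u=h\sqrt{\mu_2}\sum_{l\in\mathcal J_2}l^{-\nu/2}z_{ul}e_l .
$$

*Step 2: verify the text-level conditions.* We have
$$
\|A_a+B_u\|^2\le Ch^2\{\mu_1m^{(1-\nu)/4}+\mu_2m^{(1-\nu)/2}\}\le C'h^2 .
$$
The last inequality is immediate in the first row. In the second row, (6) gives $m^{(\nu-1)/2}\ge G$. In the third, (5) gives $m^{(\nu-1)/2}\ge TG$. Thus the cell bound holds for small $h$.

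Define $\mathcal S_0e_j=j^{-\nu}e_j$. Say that $U$ has *scale $\varsigma$* if its coordinates are independent, each is a linear combination of independent signs, and $\mathbb EU_j^2\le\varsigma j^{-\nu}$. Let $U'$ have scale $\varsigma'$ and be either equal to $U$ or independent of it. Then
$$
\operatorname{Cov}(U)\preceq\varsigma\mathcal S_0,\qquad
\operatorname{Cov}(U\otimes_sU')\preceq2\varsigma\varsigma'\,\mathcal S_0\otimes_s\mathcal S_0 . \tag{S2}
$$
To check the second bound, take a symmetric tensor $\Theta$. In the independent case, the variance of $\langle\Theta,U\otimes_sU'\rangle$ is $\sum_{j,l}\Theta_{jl}^2\,\mathbb EU_j^2\,\mathbb E(U_l')^2$. In the equal case, it is
$$
\sum_j\Theta_{jj}^2\operatorname{var}(U_j^2)+4\sum_{j<l}\Theta_{jl}^2\,\mathbb EU_j^2\,\mathbb EU_l^2,
$$
and $\operatorname{var}(U_j^2)\le2(\mathbb EU_j^2)^2$.

For $t\in a$, the path $W_t=A_a+\sum_Iw_IB_{(a,I)}$ has scale $h^2\max(\mu_1,2\mu_2/k)\le2h^2\mu_1$. Paths in different token sets are independent, and $\|T^{-1}\sum_{t\in a}\varphi_t\|\le2K_v/\tau$. Therefore
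$$
\operatorname{Cov}(\Phi^{(1)})\preceq\frac{Ch^2\mu_1}{\tau}I_{d_v}\otimes\mathcal S_0,\qquad
\operatorname{Cov}(\Phi^{(2)})\preceq\frac{Ch^4\mu_1^2}{\tau}I_{d_v}\otimes(\mathcal S_0\otimes_s\mathcal S_0).
$$
For small $h$, the covariance conditions in Assumption 1 hold with $\mathcal S=C_\kappa\mathcal S_0$.

*Step 3: verify the path- and cell-level conditions.* Let $\Pi$ project onto the span of the two tensors $\sum_{j\in\mathcal J_i}j^{-\nu}e_j\otimes e_j$, $i=1,2$. Put
$$
\mathcal E=(I_{d_v}\otimes\mathcal S_0)\oplus\{I_{d_v}\otimes(\mathcal S_0\otimes_s\mathcal S_0+\Pi)\}.
$$
Its eigenvalues are $O(\rho_\ell)$ uniformly in $m$, because fixed multiplicities and additions of fixed rank preserve this order. For any fixed $C$, the operator $Ch^2\mathcal E$ is therefore regular when $h$ is small.

In the second row, $W_t$ has scale $2h^2$. The mean of $W_t\otimes_sW_t$ lies in the range of $\Pi$ and has norm at most $Ch^2$. Hence (S2) gives $\mathbb E(F_t\otimes F_t)\preceq Ch^2\mathcal E$, which proves Assumption 2.

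In the first row, fix $(t,g,g')$ and expand each cell as $A_a+B_u$. This writes $F$ as a sum of six terms of the form $\varphi_t\otimes U$ or $\varphi_t\otimes(U\otimes_sU')$, with $U,U'$ equal or independent. The mean of each $U\otimes_sU'$ lies in the range of $\Pi$, and its squared norm is at most $C\varsigma\varsigma'$. By (S2), every term has second moment at most $Ch^2\mathcal E$. Terms containing a factor $B_u$ have second moment at most $Ch^2k^{-\beta}\mathcal E$, and the other terms do not depend on $(g,g')$. It follows that
$$
\mathbb E(F\otimes F)\preceq Ch^2\mathcal E,\qquad V_{k'}\preceq Ch^2k^{-\beta}\mathcal E\quad(k'<k).
$$
Nestedness gives $V_{k'}=0$ for $k'\ge k$. This proves Assumption 3. We now fix $h$.

*Step 4: define the hypercube.* Let $\delta^2=c_1s\varepsilon/J$, where $c_1$ is a small constant. For $\omega\in\{-1,1\}^{\mathcal J}$, take zero intercept, zero first-order coefficient, and quadratic coefficient $\boldsymbol a_0\otimes\Theta_\omega$, with
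$$
\Theta_\omega=\frac{\delta}{h^2\sqrt{\mu_1\mu_2}}\sum_{(j,l)\in\mathcal J}\omega_{jl}(jl)^{\nu/2}\,e_j\otimes_se_l .
$$
Since $\mu_1\mu_2=sv$,
$$
\|\Theta_\omega\|^2\le\frac{\delta^2J(2m)^\nu}{h^4sv}=\frac{32^\nu c_1}{h^4}.
$$
The coefficient bound therefore holds for small $c_1$. Given the array, generate $Y$ with the resulting log odds
$$
\eta_\omega=\delta\sum_{(j,l)\in\mathcal J}\omega_{jl}f_{jl},\qquad f_{jl}=\sum_{u=(a,I)}w_u\xi_{aj}z_{ul}.
$$
The functions $f_{jl}$ are centered and orthogonal, with squared norm $\sum_uw_u^2\ge1/s$. Each of these laws belongs to the class in its row.

*Step 5: compare adjacent models.* The contribution of group $u=(a,I)$ to $\eta_\omega$ is
$$
X_{\omega u}=w_u\langle\Theta_\omega,(A_a+B_u)\otimes_s(A_a+B_u)\rangle .
$$
It is odd in $z_u$, and $|X_{\omega u}|\le4K_\psi^2\|\Theta_\omega\|/s\le1/s$ for small $c_1$. Flipping one sign of $\omega$ changes it by at most $\Delta=8\delta/s$.

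Give the procedure all variables $\xi$ at no cost. A cell evaluation then reveals one vector $z_u$, and the sample contains $ns$ such vectors. By Lemma S2, adjacent transcript laws have divergence at most
$$
C\min(N,ns)\frac{\delta^2}{s^2}=Cc_1\frac{\min(N,ns)\,\varepsilon}{sJ}.
$$
By (S1), this is at most $1/2$ for small $c_1$, provided that
$$
\min(N,ns)\le C'sD(\varepsilon/v)/\varepsilon \tag{S3}
$$
for a fixed $C'$. Pinsker's inequality then bounds the total variation distance by $1/2$.

*Step 6: apply Assouad's argument.* Estimate $\omega_{jl}$ by the sign of $\langle\widehat\eta,f_{jl}\rangle_{L_2}$. By Bessel's inequality, each incorrect sign contributes at least $\delta^2/s$ to the loss. Under the uniform prior on $\omega$, each sign is incorrect with probability at least $1/4$. Under (S3), the minimax risk is thus at least
$$
\frac{J\delta^2}{4s}=\frac{c_1\varepsilon}{4}.
$$

If $N\le Q(\varepsilon)$, use the row for the class under consideration. Condition (S3) follows from (5), from (6), or from Lemma S1 with $b$ maximizing $m_bJ_b$. If $n\le D(\varepsilon)/\varepsilon$, use the first row with $b=0$. Then $s=v=1$, so (S3) holds, and the laws belong to all three classes. ∎

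### S1.3 Proof of Theorem 2

We first treat $\mathcal P_\beta$. Write
$$
\Omega_b=\mathbb E\{(\widetilde x_b-x)\otimes(\widetilde x_b-x)\}.
$$
Then $\mathbb E(\widetilde x_b\otimes\widetilde x_b)=\Sigma+\Omega_b$ and $\mathbb E\widehat\Omega_b=\Omega_b$. Operators defined from $F$ are extended by zero on the intercept coordinate.

**Lemma S3 (Sketch errors).** *For $b\le L$, we have $\mathcal N_{\Omega_b}(\varepsilon)\le CJ_b$. Moreover, $\|\Omega_L\|\le C\varepsilon$.*

*Proof.* For an average of probes, $\Omega_b\preceq v_b\mathbb E(F\otimes F)$.

For a stratified sketch, we use the averaging device of Hoeffding (1963). Condition on the text, fix $t$, and number the intervals modulo $k=k_b$. The double sum for this token is the average over $r=0,\ldots,k-1$ of
$$
k\sum_Iw_Iw_{I+r}F(t,g_{tI},g'_{t,I+r}).
$$
For fixed $r$, the summands are independent. By convexity of the variance and $w_Iw_{I'}\le4/k^2$, the covariance of the double sum is at most
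$$
k\sum_{I,I'}w_I^2w_{I'}^2\operatorname{Cov}(F\mid\text{text},t,I,I')
\preceq\frac4k\sum_{I,I'}w_Iw_{I'}\operatorname{Cov}(F\mid\text{text},t,I,I').
$$
The draws for different tokens are independent. Hence $\Omega_b\preceq4V_k/(Tk)\preceq4v_bk^\beta V_k$.

In both cases, $\Omega_b$ is bounded by $4v_b$ times a regular operator. Thus $\mathcal N_{\Omega_b}(\varepsilon)\le CD(\varepsilon/v_b)$ and $\|\Omega_b\|\le Cv_b$. If $L$ is the last possible level, then $\Omega_L=0$. Otherwise $v_L<2^\gamma\varepsilon$. ∎

**Lemma S4 (Unbiased fitted probabilities).** *For $\|\theta\|\le M'$, there is an estimate $\widehat\sigma$ with*
$$
\mathbb E(\widehat\sigma\mid\text{text})=\sigma(\langle\theta,x\rangle),\qquad \mathbb E(\widehat\sigma^2\mid\text{text})\le C.
$$
*It uses at most $C$ cells in expectation, chosen independently of the text and of $\theta$.*

*Proof.* This is the construction of Blanchet and Glynn (2015). Put $f(y)=\sigma(\langle\theta,y\rangle)$. Draw an integer $r\ge1$ with probability $\pi_r\propto2^{-3r/2}$. Let $y_0$ be a probe, and let $y',y''$ be independent averages of $2^{r-1}$ probes each. Set
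$$
\widehat\sigma=f(y_0)+\pi_r^{-1}\left[f\left(\frac{y'+y''}2\right)-\frac{f(y')+f(y'')}2\right].
$$
Taylor's theorem bounds the absolute value of the bracket by $C\langle\theta,y'-y''\rangle^2$. The fourth-moment bound for averages of bounded independent variables shows that its second moment, given $r$ and the text, is at most $C4^{-r}$. Both $\sum_r4^{-r}/\pi_r$ and $\sum_r2^r\pi_r$ are finite, which proves the moment and cost bounds. The expectation telescopes to the limit of $\mathbb Ef(\text{average of }2^r\text{ probes})$, and this limit is $f(x)$. ∎

The next lemma is the main step. It holds in expectation, so a pilot sample of size $\lceil1/\varepsilon\rceil$ suffices without a logarithmic factor.

**Lemma S5 (Effective dimension of each level).** *For $0\le b\le L$,*
$$
\mathbb E\operatorname{tr}\{\Lambda_b(\Sigma+\Omega_b)\}\le CJ_b .
$$

*Proof.* We use Lemma 2 of Mourtada and Rosasco (2022), whose proof also applies in a Hilbert space. If $\widehat A$ is the empirical second moment of $n_0$ independent copies of a vector with norm at most $R'$ and second moment $A$, then
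$$
\mathbb E\operatorname{tr}\{(\widehat A+\varepsilon)^{-1}A\}\le\left(1+\frac{R'^2}{n_0\varepsilon}\right)\mathcal N_A(\varepsilon). \tag{S4}
$$

*Step 1: bound the sketch error and the first level.* Since $\Lambda_b\preceq H_b^{-1}\preceq(\widehat\Omega_b+\varepsilon)^{-1}$, inequality (S4) and Lemma S3 give $\mathbb E\operatorname{tr}(\Lambda_b\Omega_b)\le CJ_b$.

Put $\Sigma'=\mathbb E\widehat\Sigma=\Sigma+\Omega_L\succeq\Sigma$. Since $\Lambda_0\preceq(\widehat\Sigma+\varepsilon)^{-1}$, the same inequality gives
$$
\mathbb E\operatorname{tr}(\Lambda_0\Sigma)\le C\mathcal N_{\Sigma'}(\varepsilon)\le C(J_0+J_L)\le C'J_0 .
$$

*Step 2: add one observation.* Let $b\ge1$. Let $y_1,\ldots,y_{n_0}$ be the sketches defining $\widehat\Sigma$, and let $y=y_{n_0+1}$ be an independent copy. Define
$$
H_a^+=H_a+n_0^{-1}y\otimes y,\qquad \Lambda_b^+=(H_b^+)^{-1}-(H_{b-1}^+)^{-1}.
$$
The operator $\Lambda_b^+$ is positive and has finite rank. Put $q_a=\langle y,H_a^{-1}y\rangle$, so that $q_a\le R^2n_0$. The Sherman–Morrison formula gives $\langle y,(H_a^+)^{-1}y\rangle=q_a/(1+q_a/n_0)$. Therefore
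$$
\langle y,\Lambda_b^+y\rangle=\frac{q_b-q_{b-1}}{(1+q_b/n_0)(1+q_{b-1}/n_0)}\ge\frac{\langle y,\Lambda_by\rangle}{(1+R^2)^2}. \tag{S5}
$$

*Step 3: use exchangeability.* Conditional on all $\widehat\Omega_a$, the vectors $y_1,\ldots,y_{n_0+1}$ are exchangeable, and $\Lambda_b^+$ is a symmetric function of them. Also $(n_0+1)^{-1}\sum_iy_i\otimes y_i\preceq H_b^+$. Hence
$$
\begin{aligned}
\mathbb E\langle y,\Lambda_b^+y\rangle
&\le\mathbb E\operatorname{tr}(\Lambda_b^+H_b^+)
=\mathbb E\operatorname{tr}\{(H_{b-1}^+)^{-1}\widehat\Omega_{b-1}\}\\
&\le\mathbb E\,\mathcal N_{\widehat\Omega_{b-1}}(\varepsilon)
\le\mathcal N_{\Omega_{b-1}}(\varepsilon).
\end{aligned}
$$
The equality uses $H_{b-1}^+-H_b^+=\widehat\Omega_{b-1}$, and the last inequality uses concavity. By Lemma S3, the right side is at most $CJ_{b-1}\le C'J_b$. Finally,
$$
\mathbb E\operatorname{tr}(\Lambda_b\Sigma)\le\mathbb E\operatorname{tr}(\Lambda_b\Sigma')=\mathbb E\langle y,\Lambda_by\rangle,
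$$
so (S5) proves the lemma. ∎

*Proof of Theorem 2.*

*Step 1: bound the update direction.* Let $\zeta=p_b^{-1}(\widehat\sigma-Y)\Lambda_b\widetilde x_b$ be the direction in (4). Condition on the pilot samples and earlier steps. Given the new labeled text, $\widehat\sigma$ is independent of $(b,\widetilde x_b)$. Since $\sum_b\Lambda_b=H^{-1}$,
$$
\mathbb E(H\zeta)=\mathbb E\bigl[\{\sigma(\langle\theta,x\rangle)-\sigma(\langle\theta_*,x\rangle)\}x\bigr].
$$
With $\mu=\sigma'(M'R)>0$, this gives
$$
\mathbb E\langle H\zeta,\theta-\theta_*\rangle\ge\mu\|\theta-\theta_*\|_\Sigma^2 .
$$
The relation $0\preceq\Lambda_b\preceq H^{-1}$ implies $\Lambda_bH\Lambda_b\preceq\Lambda_b$. By Lemma S4, the conditional second moment therefore satisfies
$$
\mathbb E\|\zeta\|_H^2\le V:=C\sum_bp_b^{-1}\operatorname{tr}\{\Lambda_b(\Sigma+\Omega_b)\}.
$$
Averaging over the pilot samples and applying Lemmas S5 and S1 gives $\mathbb EV\le CJ_0$.

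*Step 2: analyze one stage.* Put $A=2\max(1,R^2M'^2)$, and suppose that the initial point satisfies $\mathbb E\|\theta_1-\theta_*\|_\Sigma^2\le A\varepsilon$. It is independent of the current pilot samples, and
$$
\mathbb EH=\Sigma+2\Omega_L+\varepsilon\preceq\Sigma+C\varepsilon .
$$
Since $\|\theta_1-\theta_*\|\le2M'$, we obtain $\mathbb E\|\theta_1-\theta_*\|_H^2\le C\varepsilon$.

Projection is nonexpansive in the $H$-norm, so
$$
\|\theta_{i+1}-\theta_*\|_H^2\le\|\theta_i-\theta_*\|_H^2-2\varrho\langle H\zeta_i,\theta_i-\theta_*\rangle+\varrho^2\|\zeta_i\|_H^2 .
$$
Sum over $i\le n_1$ and apply Step 1. By convexity, the average $\overline\theta$ of $\theta_1,\ldots,\theta_{n_1}$ satisfies
$$
2\mu\,\mathbb E\|\overline\theta-\theta_*\|_\Sigma^2\le\frac{C\varepsilon}{\varrho n_1}+C\varrho J_0 .
$$
Take $\varrho=c_2\varepsilon/J_0$ and $n_1=\lceil C_2J_0/\varepsilon\rceil$, choosing first $c_2$ small and then $C_2$ large. The output then has risk at most $\varepsilon/2$.

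The zero vector meets the initial condition at the first stage. Each output meets it at the following stage. By induction, the final risk is at most $\varepsilon/2$.

*Step 3: count texts and cells.* A stage with target $\varepsilon$ uses $2n_0+n_1\le CD(\varepsilon)/\varepsilon$ texts. Its pilot samples use at most $Cn_0m_L\le C'Z/\varepsilon$ cells, because $J_L\ge1$. By Lemmas S1 and S4, its updates use at most
$$
Cn_1\Bigl(1+\sum_bp_bm_b\Bigr)\le C'Z/\varepsilon
$$
cells in expectation. Both $D$ and $Z$ are nonincreasing, so these bounds sum geometrically over the targets $2^j\varepsilon$. The totals are at most $CD(\varepsilon)/\varepsilon$ texts and, in expectation, $CQ_\beta(\varepsilon)$ cells.

All levels and cell indices can be drawn before any data are seen. Condition this random plan on using at most twice its expected number of cells. The event has probability at least $1/2$ and is independent of the data, so the risk at most doubles. This gives a nonadaptive procedure with a deterministic budget and risk at most $\varepsilon$.

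*Step 4: treat the two larger classes.* Assumption 3 entered only through Lemma S3.

For $\mathcal P_{\rm path}$, define the levels and probabilities as if $G=1$. Let $\widetilde x_b$ average $m_b$ vectors $(1,F_t)$ at independent uniform tokens, and use $x$ itself when $m_b=T_*$. Then $\Omega_b\preceq m_b^{-1}\mathbb E(F_t\otimes F_t)$, so Assumption 2 gives the conclusions of Lemma S3. A sketch now costs at most $2Gm_b$ cells. The total cost is at most $CGZ/\varepsilon$, and $Z\asymp TD(T\varepsilon)$ in the range (6).

For $\mathcal P_{\rm text}$, use the single level $\widetilde x_0=x$. Then $\Omega_0=0$, $Z=J_0=D(\varepsilon)$, and a sketch costs $TG$ cells. The total cost is at most $CTG\,D(\varepsilon)/\varepsilon$. ∎

### S1.4 Proof of Corollary 1

Choose $c_*>0$ so small that $TG\le n^{c_*}$ implies
$$
\max\{(TG)^{2\nu/(\nu-1)},\,TG^\gamma\}\le r_n^{-1/2}
$$
for all large $n$. Fix $A\ge1$ and put $\varepsilon=Ar_n$. For large $n$, this target lies in all three ranges, $k_\varepsilon=G$, and each logarithm in (5)–(7) has order $\log n$. Since $r_n^{-1-1/\nu}=n/\log(en)$,
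$$
D(\varepsilon)/\varepsilon\asymp A^{-1-1/\nu}n,\qquad Q(\varepsilon)\asymp A^{-1-1/\nu}nm^*.
$$
The constants in these comparisons do not depend on $A$, although the required size of $n$ may.

If $\liminf N/(nm^*)>0$, a sufficiently large fixed $A$ meets both conditions of Theorem 2 for all large $n$. The minimax risk is then at most $Ar_n$.

Otherwise, $N/(nm^*)\to0$ along a subsequence. For every fixed $A$, we eventually have $N\le Q(Ar_n)$ along this subsequence, and Theorem 1 gives $\mathcal R(n,N;\mathcal P)\ge cAr_n$. Since $A$ is arbitrary, the minimax risk is not $O(r_n)$. ∎
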